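# A Characterization of Rates of Variable-Basis Approximation

Claude

*Autonomous unpublished manuscript*

Abstract—**Errors of best approximation by convex combinations of $n$ elements of a dictionary in a Hilbert space are investigated. The sequences that occur exactly as such errors are characterized, both for bounded and for compact dictionaries, by one inequality linking the errors at three model sizes. This inequality is stronger than the recursion behind Maurey–Jones–Barron's theorem: some geometrically decaying sequences satisfy the recursion and yet never occur. The error sequences of functions satisfying Lavretsky's angular condition are also characterized, and the parameters for which the geometric upper bound can be an equality for all $n$ are determined.**

Index Terms—**Approximation from a dictionary, compact dictionaries, geometric rates, inverse theorems, model complexity, variable-basis approximation.**

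## I. Introduction

One-hidden-layer networks, mixtures, and kernel models approximate a function $f$ by combinations of $n$ elements chosen from a dictionary $G$. For convex combinations, the tradeoff between accuracy and model size is described by the squared errors

$$E_n=\|f-\mathrm{conv}_n G\|^2,\qquad n=1,2,\ldots$$

Most of what is known about this sequence has the form of upper bounds. Maurey [1], Jones [2], and Barron [3] proved that $E_n=O(1/n)$ when $G$ is bounded and $f$ lies in its closed convex hull. For compact dictionaries, Makovoz's method [4] gives $o(1/n)$. Lavretsky [5] obtained a geometric bound under an angular condition on $f$. Kůrková and Sanguineti [6] derived a bound of the same form for each $f\in\mathrm{conv}\,G$ and classified functions by the best parameter in it.

A single parameter says little about the shape of the tradeoff. For instance, can the error stay almost constant over a long range of sizes and then collapse when one more unit is added? Can a geometric bound be exact for all $n$? More generally, *which sequences $\{E_n\}$ occur?*

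For nested linear subspaces, questions of this type go back to Bernstein [7]. The closest work on dictionaries that we know is by Borodin and Kopecká [8]. They constructed a dictionary for which every strictly decreasing sequence tending to zero is a sequence of errors of $n$-term *linear* approximation. Their setting places no bound on the coefficients, so Maurey–Jones–Barron's theorem does not apply in it. Within closed symmetric convex hulls, Burusheva and Temlyakov [9] showed that squared errors of exact order $1/n$ occur for an individual function, but not for the sum of an absolutely convergent dictionary expansion. To our knowledge, the set of all possible error sequences has not been described for convex hulls.

In this paper, we show that a nonincreasing sequence tending to zero occurs for a bounded dictionary if and only if, for some constant $C$ and all $1\le k<n<m$,

$$(E_k-E_m)(E_n-E_m)\le C\left(\frac1{n-k}-\frac1m\right)(E_k-E_n).\tag{1}$$

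It occurs for a compact dictionary if and only if $C$ can be replaced with constants $C_n\to0$. Inequality (1) says that a large gain after size $n$ must be preceded by a gain before it. Thus later errors constrain earlier ones, which is not seen by incremental constructions. We also show that one bounded dictionary exhibits all these sequences up to scaling, and we determine which of them are compatible with Lavretsky's condition.

Section II recalls the known bounds and fixes notation. Section III contains the characterization. Section IV gives examples and the universal dictionary. Section V treats geometric rates, and Section VI is a short discussion.

## II. Maurey–Jones–Barron's Theorem and Error Sequences

All Hilbert spaces are real, and $f\cdot g$ denotes the inner product. For a bounded nonempty set $G$, let $s_G=\sup_{g\in G}\|g\|$. By $\mathrm{conv}_nG$ and $\mathrm{span}_nG$ we denote the sets of convex and of linear combinations of at most $n$ elements of $G$, and by $\|f-M\|$ the distance from $f$ to a set $M$.

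For $f\in\mathrm{cl\,conv}\,G$, we call $E_n=\|f-\mathrm{conv}_nG\|^2$, $n\ge1$, the *error sequence* of $f$ with respect to $G$.

**Theorem 1 (Maurey–Jones–Barron):** Every error sequence satisfies $E_n\le(s_G^2-\|f\|^2)/n$.

For $\delta>0$, Lavretsky's set $F_\delta(G)$ consists of those $f\in\mathrm{cl\,conv}\,G$ such that for each $h\in\mathrm{conv}\,G$ with $h\ne f$, some $g\in G$ satisfies

$$(f-g)\cdot(f-h)\le-\delta\|f-g\|\,\|f-h\|.\tag{2}$$

**Theorem 2 (Lavretsky; Kůrková–Sanguineti):** The bound

$$E_n\le(1-\delta^2)^{n-1}\left(s_G^2-\|f\|^2\right),\qquad n\ge1,\tag{3}$$

holds for $f\in F_\delta(G)$ when $G$ is bounded, symmetric, and contains $0$ [5]. For every bounded $G$ and $f\in\mathrm{conv}\,G$, it holds with some $\delta\in(0,1]$ depending on $f$ [6].

By a *null sequence* we mean a nonincreasing sequence with limit zero. For a null sequence $\{E_n\}$ and $n\ge2$, let $Q_n$ be the least $C\ge0$ for which (1) holds for this $n$ and all $k,m$ with $1\le k<n<m$. If there is no such $C$, set $Q_n=\infty$.

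## III. Characterization of Rates of Variable-Basis Approximation

The numbers $Q_n$ decide whether a sequence occurs. They also determine, up to an absolute factor, how large the elements of the dictionary must be.

**Theorem 3:** Let $\{E_n\}$ be a null sequence and $Q=\sup_{n\ge2}Q_n$.

i) $\{E_n\}$ is an error sequence with respect to a bounded subset of a Hilbert space if and only if $Q<\infty$. Every such subset $G$ satisfies $E_1+Q\le65s_G^2$. Conversely, if $Q<\infty$, there are a symmetric set $G\subset\ell_2$ containing $0$ and $f\in\mathrm{cl\,conv}\,G$ such that $s_G^2\le8(E_1+Q)$ and, for all $n$,

$$\|f-\mathrm{conv}_nG\|^2=\|f-\mathrm{span}_nG\|^2=E_n.$$

ii) $\{E_n\}$ is an error sequence with respect to a compact subset of a Hilbert space if and only if $Q<\infty$ and $\lim_{n\to\infty}Q_n=0$.

We need three lemmas. The first one shortens a convex combination without bias. Bounds of its order $1/j-1/m$ are known in survey sampling [10] and for distances to faces of a simplex [11], [12]. Our proof combines pairwise merging, as in the pivotal method [13], with Makovoz's use of small cells [4].

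**Lemma 1:** Let $G$ be a union of $N$ sets of diameter at most $d$, let $2N-1\le j\le m$, and let $p\in\mathrm{conv}_mG$. There is a random element $Z$ of $\mathrm{conv}_jG$, taking finitely many values, such that

$$\mathbb EZ=p,\qquad\mathbb E\|Z-p\|^2\le4d^2\left(\frac1j-\frac1m\right).$$

*Proof:* Consider a convex combination with $i\ge2N$ terms. Its $N+1$ smallest coefficients are at most $1/(i-N)\le2/i$. Two of the corresponding terms, $\alpha g$ and $\alpha'g'$, satisfy $\|g-g'\|\le d$. Give the whole weight $\alpha+\alpha'$ to $g$ or to $g'$, with probabilities proportional to $\alpha$ and $\alpha'$. If both weights vanish, just drop one term.

This step preserves the mean and has variance

$$\alpha\alpha'\|g-g'\|^2\le4d^2\left(\frac1{i-1}-\frac1i\right).$$

Perform it for $i=m,\ldots,j+1$. The increments are martingale differences, so their variances add. □

**Lemma 2:** Let $\{E_n\}$ be the error sequence of $f$ with respect to a compact set $G$, and let $d>0$. Then $E_n-E_{n+1}\ge E_n^2/d^2$ for all sufficiently large $n$.

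*Proof:* Cover $G$ by nonempty compact subsets $G_1,\ldots,G_N$ of diameter at most $d$. Let $f_n$ be a best approximant from the compact set $\mathrm{conv}_nG$, written with positive coefficients. Grouping its terms by cells gives

$$f_n=\sum_{l=1}^N\mu_{n,l}h_{n,l}.$$

Here $\mu_{n,l}$ is the weight of the $l$th group and $h_{n,l}\in\mathrm{conv}\,G_l$ is its weighted mean, chosen arbitrarily when the group is empty.

Suppose that the statement fails for infinitely many $n$. The sets $\mathrm{cl\,conv}\,G_l$ are compact. So along a subsequence of these $n$, we have $\mu_{n,l}\to\mu_l$ and $h_{n,l}\to h_l\in\mathrm{cl\,conv}\,G_l$, with $f=\sum_l\mu_lh_l$ and $\sum_l\mu_l=1$. Take $n$ in the subsequence so large that $t=E_n/d^2<\mu_{n,l}$ whenever $\mu_l>0$.

By optimality of the coefficients, $f-f_n$ is orthogonal to $g-f_n$ for every $g$ used in $f_n$. Hence it is orthogonal to $h_{n,l}-f_n$ whenever $\mu_l>0$, and

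$$\sum_l\mu_l\,(f-f_n)\cdot(h_l-h_{n,l})=\|f-f_n\|^2=E_n.$$

A continuous linear functional attains its maximum over $\mathrm{cl\,conv}\,G_l$ on $G_l$. Thus there are $l$ with $\mu_l>0$ and $g\in G_l$ such that $(f-f_n)\cdot(g-h_{n,l})\ge E_n$. The element $f_n+t(g-h_{n,l})$ belongs to $\mathrm{conv}_{n+1}G$, so

$$E_{n+1}\le E_n-2tE_n+t^2d^2=E_n-E_n^2/d^2.$$

This contradicts the choice of $n$. □

To realize a sequence, we place a regular simplex with $m$ vertices at squared distance $E_m$ from $f$, for every $m$. The main task is to show that nothing is gained by mixing vertices of different simplices.

Let $E_0\ge E_1\ge\cdots$ be a null sequence, and put $E_\infty=0$ and $1/\infty=0$. For orthonormal vectors $u_i$, define

$$p_m=\sum_{i=1}^m\sqrt{E_{i-1}-E_i}\;u_i\quad(1\le m\le\infty),\qquad f=p_\infty.$$

Then $\|f\|^2=E_0$ and

$$(f-p_m)\cdot(f-p_{m'})=E_{\max\{m,m'\}}.\tag{4}$$

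Take further orthonormal vectors $\xi_{m,i}$, orthogonal to all $u_i$, and set

$$v_{m,i}=\xi_{m,i}-\frac1m\sum_{i'=1}^m\xi_{m,i'}\quad(1\le i\le m<\infty),\qquad v_{\infty,i}=\xi_{\infty,i}\quad(i\ge1).$$

If real numbers $\tau_i$ have sum $t$ and at most $j$ of them are nonzero, then

$$\Big\|\sum_i\tau_iv_{m,i}\Big\|^2=\sum_i\tau_i^2-\frac{t^2}m\ge\left(\frac1j-\frac1m\right)t^2.\tag{5}$$

**Lemma 3:** Let $\rho_m\ge0$, $1\le m\le\infty$, be such that (1) holds with $C=\rho_m$ for all $0\le k<n<m\le\infty$.

i) Let $M$ be a finite subset of $\{1,2,\ldots,\infty\}$. For $m\in M$, let $t_m$ be real numbers and $j_m\le m$ positive integers, and put $n=\sum_{m\in M}j_m$. Then

$$\Big\|f-\sum_{m\in M}t_mp_m\Big\|^2+\sum_{m\in M}\rho_m\left(\frac1{j_m}-\frac1m\right)t_m^2\ge E_n.\tag{6}$$

ii) The set $D$ of all vectors $p_m+\sqrt{\rho_m}\,v_{m,i}$ satisfies

$$\|f-\mathrm{span}_nD\|^2=\|f-\mathrm{conv}_nD\|^2=E_n,\qquad n\ge1.$$

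*Proof:* i) We use induction on the size of $M$. For $M=\emptyset$, both sides equal $E_0$. Otherwise, let

$$m=\max M,\quad t=t_m,\quad k=n-j_m,\quad W=\rho_m\left(\frac1{j_m}-\frac1m\right),$$

and let $h=\sum_{m'\in M\setminus\{m\}}t_{m'}p_{m'}$. Since $f-p_m$ is orthogonal to $p_m$ and to $h$,

$$\begin{aligned}\|f-tp_m-h\|^2&=E_m+\|(1-t)p_m-h\|^2\\&=E_m+\|(1-t)f-h\|^2-(1-t)^2E_m.\end{aligned}\tag{7}$$

If $E_n\le E_m$, the first line proves (6). So assume that $E_n>E_m$. Then $n<m$, and the numbers $a=E_k-E_m$ and $b=E_n-E_m$ satisfy $a\ge b>0$.

Apply the induction hypothesis to the coefficients $t_{m'}/(1-t)$ and multiply by $(1-t)^2$. This gives

$$\|(1-t)f-h\|^2+\sum_{m'\in M\setminus\{m\}}\rho_{m'}\left(\frac1{j_{m'}}-\frac1{m'}\right)t_{m'}^2\ge(1-t)^2E_k,$$

which is trivially true also for $t=1$. By (7), the left-hand side of (6) is therefore at least

$$E_m+(1-t)^2a+t^2W\ge E_m+\frac{aW}{a+W}.$$

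Inequality (1) reads $ab\le W(a-b)$, which is equivalent to $aW/(a+W)\ge b$. This proves (6).

ii) The barycenter of the $n$th simplex is $p_n$, so both squared distances are at most $E_n$. Given a linear combination of at most $n$ distinct elements of $D$, group its terms by $m$. Let $j_m$ be the number of terms in a group and $t_m$ the sum of their coefficients. By orthogonality, (5), and (6), its squared distance from $f$ is at least $E_n$. □

*Proof of Theorem 3:* The zero sequence is realized by $G=\{0\}$, so assume that $E_1>0$.

*Necessity.* Suppose that $G$ is a union of $N$ sets of diameter at most $d>0$. Let $1\le k<n<m$ with $n-k\ge2N-1$, and put

$$a=E_k-E_m,\qquad b=E_n-E_m,\qquad W=4d^2\left(\frac1{n-k}-\frac1m\right).$$

Take $h\in\mathrm{conv}_kG$ and $p\in\mathrm{conv}_mG$, and let $Z$ be given by Lemma 1 with $j=n-k$. For $t\in[0,1]$, we have $(1-t)h+tZ\in\mathrm{conv}_nG$. Taking expectations and using convexity of the squared norm, we get

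$$E_n\le(1-t)\|f-h\|^2+t\|f-p\|^2+t^2W.$$

The infimum over $h$ and $p$ gives $b\le(1-t)a+t^2W$. With $t=1$, we obtain $b\le W$. So we may choose $t=b/(2W)$, which yields

$$a-b\ge\frac{ab}{2W}-\frac{b^2}{4W}\ge\frac{ab}{4W}.$$

Thus (1) holds with $C=16d^2$ whenever $n-k\ge2N-1$. The choice $N=1$, $d=2s_G$ gives $Q\le64s_G^2$, while $E_1\le s_G^2$ by Theorem 1.

If $G$ is compact, every $d>0$ is allowed with some $N$. It remains to treat the case $n-k<2N-1$ for large $n$. We may assume that $E_n>0$, since otherwise the left-hand side of (1) vanishes. Lemma 2 then gives $1/E_{i+1}-1/E_i\ge1/d^2$ for $k\le i<n$. Summing, and using $m\ge2(n-k)$, we get

$$E_kE_n\le\frac{d^2}{n-k}(E_k-E_n)\le2d^2\left(\frac1{n-k}-\frac1m\right)(E_k-E_n).$$

Hence $\limsup_nQ_n\le16d^2$ for every $d>0$.

*Sufficiency in i).* Put $E_0=2E_1$, $q_1=4E_1$, and $q_n=8Q_n$ for $n\ge2$. We claim that

$$\text{(1) holds with }C=q_n\text{ for all }0\le k<n<m\le\infty.\tag{8}$$

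The case $m=\infty$ follows by taking limits, so only $k=0$ needs checking. Since $E_0-E_m\le2(E_0-E_n)$, it suffices to show that

$$E_n-E_m\le\frac{q_n}2\left(\frac1n-\frac1m\right).\tag{9}$$

For $n=1$, this holds because $1-1/m\ge1/2$. For $n\ge2$, inequality (1) with $k=1$ gives

$$E_n-E_m\le Q_n\left(\frac1{n-1}-\frac1m\right)\le4Q_n\left(\frac1n-\frac1m\right).$$

Now apply Lemma 3 with all $\rho_m$ equal to $\rho=\sup_nq_n$, and take $G=D\cup-D\cup\{0\}$. As $\mathrm{conv}_nD\subseteq\mathrm{conv}_nG\subseteq\mathrm{span}_nG=\mathrm{span}_nD$, both squared errors equal $E_n$. Moreover, $s_G^2\le E_0+\rho\le8(E_1+Q)$.

*Sufficiency in ii).* Keep $E_0$, $q_n$, $\rho$, $p_m$, and $f$ as above. Now $q_n\to0$. For compactness, we let the simplices shrink and compensate with components in finite-dimensional spaces that they share.

First we show that lowering finitely many terms of the sequence makes the constant in (8) uniformly small. Given $\lambda\in(0,1)$, choose $n_0$ such that $q_n\le\lambda^2\rho$ for $n>n_0$. Then choose $\nu\ge n_0$ with $E_\nu\le\lambda E_{n_0}$, and define

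$$\tilde E_i=\lambda E_i+(1-\lambda)\min\{E_i,E_\nu\}.$$

This is a null sequence with $\tilde E_i\le E_i$, and equality holds for $i\ge\nu$. For $i<m$,

$$\lambda(E_i-E_m)\le\tilde E_i-\tilde E_m\le E_i-E_m.$$

If also $i\le n_0$, then $E_\nu-E_m\le\lambda(E_i-E_m)$, and so $\tilde E_i-\tilde E_m\le2\lambda(E_i-E_m)$. Therefore $\tilde E$ satisfies (8) with the constant $q_n/\lambda$ for $n>n_0$ and with $4\lambda q_n$ for $n\le n_0$. Both constants are at most $4\lambda\rho$.

Set $c_l=2^{-l}\rho$. Taking $E^{(0)}=E$ and $\lambda=2^{-l-2}$ for $l\ge1$, we obtain null sequences $E^{(l)}\le E$ and integers $1=\nu_0<\nu_1<\cdots$ with two properties:

- $E^{(l)}_n=E_n$ for $n\ge\nu_l$;
- $E^{(l)}$ satisfies the hypothesis of Lemma 3 with all $\rho_m=c_l$.

Let $N_l=4\nu_{l+1}$. Take mutually orthogonal spaces $Y_l$ of dimension $N_l$, orthogonal to all vectors used so far. Let $\{z^l_i\}$ be an orthonormal basis of $Y_l$, indexed by the residues modulo $N_l$. For $m>N_l$ and $1\le i\le m$, put

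$$y^l_{m,i}=z^l_i-\frac1m\sum_{i'=1}^mz^l_{i'}.$$

Each coordinate of the subtracted mean is at most $2/N_l$. Let $y$ be a combination of $j\le N_l/4$ of these vectors, possibly with different $m$, whose coefficients are nonnegative with sum $t$. The sum of the coordinates of $y$ over the at most $j$ residues of the indices $i$ involved is at least $t(1-2j/N_l)\ge t/2$. Hence

$$\|y\|^2\ge\frac{t^2}{4j}.\tag{10}$$

With $l(m)=\min\{l\ge0\mid m\le N_l\}$, define

$$g_{m,i}=p_m+\sqrt{c_{l(m)}}\,v_{m,i}+2\sum_{l<l(m)}\sqrt{c_l}\,y^l_{m,i},\qquad1\le i\le m<\infty.$$

The first two terms tend to $f$ and $0$ as $m\to\infty$, uniformly in $i$. The third ranges over a totally bounded set, because the $Y_l$ are finite-dimensional, $\|y^l_{m,i}\|\le2$, and $\sum_lc_l<\infty$. So the closure $G$ of $\{g_{m,i}\}$ is compact. Taking the closure does not change the errors. The mean of $g_{n,1},\ldots,g_{n,n}$ is $p_n$, so $\|f-\mathrm{conv}_nG\|^2\le E_n$.

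For the opposite inequality, choose $l$ with $\nu_l\le n<\nu_{l+1}$. Let $h$ be a convex combination of at most $n$ of the $g_{m,i}$, with $j_m$ terms of total weight $t_m$ in each nonempty group. Put $j_\infty=\sum_{m>N_l}j_m$ and $t_\infty=\sum_{m>N_l}t_m$. By (4), (5), and (10),

$$\|f-h\|^2\ge\sum_{m,m'<\infty}t_mt_{m'}E_{\max\{m,m'\}}+c_l\sum_{m\le N_l}\left(\frac1{j_m}-\frac1m\right)t_m^2+c_l\frac{t_\infty^2}{j_\infty},$$

where terms belonging to empty groups are omitted. As the weights are nonnegative, the first sum does not increase when we replace $E$ with $E^{(l)}$ and every index $m>N_l$ of $E$ with $\infty$. By (4), the resulting expression is the left-hand side of (6) for the sequence $E^{(l)}$. Hence $\|f-h\|^2\ge E^{(l)}_n=E_n$. □

## IV. Examples of Attainable and Unattainable Rates

Inequalities (8) and (9) bound the gain from one additional unit on both sides.

**Corollary 1:** For every error sequence, there is a bounded sequence $\{C_n\}$ such that

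$$E_nE_{n+1}\le C_n(E_n-E_{n+1}),\qquad E_n-E_{n+1}\le C_n/n^2.\tag{11}$$

If the dictionary is compact, one can take $C_n\to0$.

*Proof:* Apply (8) to the indices $n<n+1<\infty$, and (9) with $m=n+1$. □

With a constant $C_n$, the first inequality in (11) is the recursion of Jones and Barron. For convex sequences, it turns out that only the order of decay matters.

**Corollary 2:** A convex null sequence is an error sequence for a bounded dictionary if and only if $E_n=O(1/n)$. It is an error sequence for a compact dictionary if and only if $E_n=o(1/n)$.

*Proof:* Necessity follows from (9) with $m\to\infty$. For sufficiency, fix $n\ge2$ and set $A=\sup_{i\ge\lfloor n/2\rfloor}iE_i$. By Theorem 3, it is enough to show that $Q_n\le24A$. We may assume that $E_n>0$.

Let $\sigma=E_{n-1}-E_n$. By convexity,

$$\sigma\le\frac{E_{\lfloor n/2\rfloor}}{n-\lfloor n/2\rfloor}\le\frac{6A}{n^2}.$$

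For $i=\lfloor2A/E_n\rfloor$, we have $E_n-i\sigma\le E_{n+i}\le E_n/2$. Hence $E_n^2\le4A\sigma$.

Let $k<n<m$ and $b=E_n-E_m$. Convexity gives $E_k-E_n\ge(n-k)\sigma$ and $b\le(m-n)\sigma$. So

$$(n-k)\frac{(E_k-E_m)\,b}{E_k-E_n}\le nb+\frac{b^2}\sigma.$$

The right-hand side is at most $5A$ if $m\ge2n$, and at most $(m-n)m\sigma$ if $m\le2n$. In both cases, it is at most $24A(1-n/m)\le24A(1-(n-k)/m)$. This is (1) with $C=24A$. □

Thus $n^{-\alpha}$ with $\alpha>1$ and $\exp(-n^\beta)$ with $0<\beta\le1$ occur exactly for compact dictionaries. The convex sequence $(3+\sin\ln n)/n$ occurs for a bounded one, so $nE_n$ need not converge.

Without convexity, neither fast decay nor the conditions (11) on neighboring terms suffice.

**Proposition 1:** Let $\bar n$ be the least factorial not smaller than $n$, and let $E_n=1/(4^{\bar n}+n)$. This sequence is strictly decreasing, satisfies $E_n\le4^{-n}$, and satisfies (11) with $C_n=1$. It is not an error sequence with respect to any bounded dictionary.

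*Proof:* The listed properties follow from $1/E_{n+1}-1/E_n\ge1$ and $4^{-n}\le n^{-2}$. Take $n=j!$, $k=(j-1)!+1$, and $m=n+1$, and let $j\to\infty$. The left-hand side of (1) is $(1+o(1))16^{-n}$, whereas

$$E_k-E_n\le n\,16^{-n},\qquad\frac1{n-k}-\frac1m=(1+o(1))\frac k{n^2}.$$

So $Q_n\ge(1+o(1))\,n/k\to\infty$. □

This obstruction comes from the constraint on the coefficients of the approximants. Indeed, put $E_0=1$ in this example. Then $E_kE_n\le(E_k-E_n)/(n-k)$ for $0\le k<n$, so Lemma 3 applies with $\rho_m=m$ and $\rho_\infty=1$. Rescale the elements of $D$ with $m<\infty$ into the unit ball. The resulting set $G$ is bounded, and $f\in\mathrm{cl\,conv}\,G$ because $f$ is a limit of averages of the vectors $f+v_{\infty,i}$. Rescaling does not affect linear combinations, so $\|f-\mathrm{span}_nG\|^2=E_n$ for all $n$.

In Theorem 3, the dictionary depends on the sequence. The next result, a convex counterpart of the universality theorem in [8], removes this dependence.

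**Theorem 4:** There is a bounded set $U\subset\ell_2$ with the following property. Every error sequence with respect to a subset of the unit ball of any Hilbert space is the error sequence of some element of $\mathrm{cl\,conv}\,U$ with respect to $U$.

*Proof:* Let $\mathcal S$ be the set of all $e=\{\sqrt{E_m}\}$ arising from such error sequences. Their terms lie in $[0,1]$. Apply Lemma 1, with $N=1$ and $d=2$, independently to nearly best approximants with $m$ terms. By the triangle inequality for the means and additivity of the variances,

$$e_n^2\le\Big(\sum_mt_me_m\Big)^2+16\sum_m\left(\frac1{j_m}-\frac1m\right)t_m^2\tag{12}$$

whenever $t_m\ge0$, $\sum t_m=1$, $1\le j_m\le m$, and $\sum j_m\le n$.

Take orthonormal vectors $\zeta_{l,s}$, orthogonal to all $v_{m,i}$, indexed by integers $l\ge1$ and finitely supported integer sequences $s$. This index set is countable. For $e\in\mathcal S$, define the unit vector

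$$w_e=\sum_{l\ge1}2^{-l/2}\zeta_{l,\lfloor2^le\rfloor},$$

with integer parts taken termwise. Let $e'\ne e$ be another element of $\mathcal S$ and $\Delta=\max_m|e_m-e'_m|$. The $l$th terms of $w_e$ and $w_{e'}$ are orthogonal whenever $2^{-l}\le\Delta$, so $w_e\cdot w_{e'}\le1-\Delta$. Consequently,

$$(2-e'_m)\,w_{e'}\cdot w_e\le2-e'_m-\Delta\le2-e_m.\tag{13}$$

This also holds for $e'=e$, with $\Delta=0$. Set

$$U=\{(2-e_m)w_e+4v_{m,i}\mid e\in\mathcal S,\ 1\le i\le m<\infty\}.$$

Fix $e\in\mathcal S$ and let $f=2w_e$. Averaging over $i$ gives $\|f-\mathrm{conv}_nU\|\le e_n$. Given $h\in\mathrm{conv}_nU$, let $t_m$ be the total weight of its terms with index $m$, and $j_m$ the number of distinct indices $i$ among them. By (13), $(f-h)\cdot w_e\ge\sum t_me_m$. Together with (5), this shows that $\|f-h\|^2$ is at least the right-hand side of (12). □

## V. Error Sequences of Functions With Geometric Rates

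We now determine exactly what the angular condition (2) implies about best approximation.

**Theorem 5:** Let $\delta\in(0,1)$, $\eta=\sqrt{1-\delta^2}$, and $e_n\ge0$. There exist a bounded subset $G$ of a Hilbert space and $f\in F_\delta(G)$ with $\|f-\mathrm{conv}_nG\|=e_n$ for all $n$ if and only if, for some $\kappa>0$,

$$e_{n+1}\le\frac{\eta\,e_n}{1+\kappa e_n},\qquad n\ge1.\tag{14}$$

*Proof:* We use the one-step minimization from the proof of [6, Th. 4]. For $x\ge0$ and $r>0$, let $\Phi_r(x)\ge0$ be given by

$$\Phi_r(x)^2=\min_{0\le t\le1}\left\{((1-t)x-t\delta r)^2+(t\eta r)^2\right\}=\frac{\eta^2x^2r^2}{x^2+2\delta xr+r^2}.$$

The function $\Phi_r$ is increasing, and

$$\frac{\eta x}{1+x/r}\le\Phi_r(x)\le\frac{\eta x}{1+\delta x/r}.\tag{15}$$

Let $f\in F_\delta(G)$. If $e_n=0$, then (14) is trivial. Otherwise, take $h\in\mathrm{conv}_nG$ and $g$ as in (2), so that $r=\|f-g\|\in(0,2s_G]$. Minimizing over the segment from $h$ to $g$ gives $e_{n+1}\le\Phi_r(\|f-h\|)$. Using (15) and letting $\|f-h\|\to e_n$, we obtain (14) with $\kappa=\delta/(2s_G)$.

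Conversely, assume (14) and put $E_n=e_n^2$. For $1\le k<n<m$, we have $E_k-E_n\ge\delta^2E_k$ and $1/(n-k)-1/m\ge1/n^2$. Hence $Q_n\le n^2E_n/\delta^2$, which is bounded. By Theorem 3, $\{E_n\}$ is the error sequence of some $f$ with respect to a bounded subset $G_0$ of a Hilbert space $X_0$.

We enlarge $G_0$ so as to enforce (2) without changing the errors. Let $r=\max\{e_1,1/\kappa\}$. Then $e_{n+1}\le\Phi_r(e_n)$ by (15). Given $G_l\subset X_l$, form $X_{l+1}$ by adjoining an orthonormal family $\{b_{l,u}\}$, orthogonal to $X_l$ and indexed by the unit vectors $u\in X_l$. Put

$$G_{l+1}=G_l\cup\{f-\delta ru+\eta r\,b_{l,u}\mid u\in X_l,\ \|u\|=1\}.$$

The set $G=\bigcup_lG_l$ is bounded in the completion of $\bigcup_lX_l$. Each $h\in\mathrm{conv}\,G$ lies in some $X_l$. If $h\ne f$, the new element with $u=(h-f)/\|h-f\|$ satisfies (2) with equality. So $f\in F_\delta(G)$.

Since $G_0\subseteq G$, it remains to prove that $\|f-h\|\ge e_n$ for $h\in\mathrm{conv}_nG$. We use induction on $n$. The claim holds if $h$ uses only elements of $G_0$. It also holds if $h$ is a single new element, since then $\|f-h\|=r\ge e_1$.

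Otherwise, write $h=(1-t)h'+tg$, where $g=f-\delta ru+\eta r\,b_{l,u}$ is a term from the latest stage present and $h'\in\mathrm{conv}_{n-1}G$ combines the other terms. The vector $b_{l,u}$ is orthogonal to $f$, $u$, and $h'$. Therefore

$$\begin{aligned}\|f-h\|^2&=\|(1-t)(h'-f)-t\delta ru\|^2+(t\eta r)^2\\&\ge\Phi_r(\|f-h'\|)^2\ge\Phi_r(e_{n-1})^2\ge e_n^2.\end{aligned}$$

This completes the induction. □

For positive errors, (14) says that $\inf_n(\eta/e_{n+1}-1/e_n)>0$. When it holds with equality, $e_n/\eta^n$ has a positive limit. So squared errors asymptotic to $c(1-\delta^2)^n$ with $c>0$ occur in Lavretsky's sets, although the sequence $c(1-\delta^2)^n$ itself does not. Outside these sets, the geometric bound can be exact, but only beyond a sharp threshold.

**Proposition 2:** Let $\delta\in(0,1)$. There exist a bounded set $G$ and $f\in\mathrm{cl\,conv}\,G$ with $\|f\|<s_G$ for which (3) is an equality for every $n$ if and only if $\delta^2>1/2$.

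*Proof:* Put $V=s_G^2-\|f\|^2$ and $\gamma=1-\delta^2$.

For necessity, we use the random grouping of Rao, Hartley, and Cochran [10]. Let $m$ be even and $p=\sum_{i=1}^m\alpha_ig_i\in\mathrm{conv}_mG$. Split the indices uniformly at random into two halves. In each half of positive weight, give the whole weight to one element, chosen independently with probability proportional to $\alpha_i$. The result $Z\in\mathrm{conv}_2G$ has mean $p$ for every split. Two distinct indices share a half with probability $\theta=\frac12-\frac1{2(m-1)}$, so

$$\mathbb E\|Z-p\|^2=\theta\sum_{i<j}\alpha_i\alpha_j\|g_i-g_j\|^2\le\theta\left(s_G^2-\|p\|^2\right)\le\theta\left(V+2\|f\|\,\|f-p\|\right).$$

Taking the infimum over $p$, we get

$$E_2\le\frac V2-\frac V{2(m-1)}+E_m+\|f\|\sqrt{E_m}.\tag{16}$$

If $E_m=\gamma^{m-1}V$ for all $m$ and $V>0$, then a large even $m$ gives $\gamma<1/2$.

For sufficiency, let $\gamma<1/2$ and $e_m=\gamma^{(m-1)/2}$. For $L\ge1$, put $R_m^2=1+2Le_m-e_m^2\ge1+Le_m$. Take a unit vector $u$ orthogonal to all $v_{m,i}$, and let $f=Lu$. Let $G$ consist of $(L-1)u$, regarded as the group $m=1$, and the vectors

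$$(L-e_m)u+R_m\sqrt{\frac m{m-1}}\;v_{m,i},\qquad m\ge2,\quad1\le i\le m.$$

Then $s_G^2=L^2+1$, so $V=1$. Averaging over $i$ gives $\|f-\mathrm{conv}_nG\|\le e_n$.

Write $c(m,j)=\frac{m-j}{j(m-1)}$, with $c(1,1)=0$. We claim that $L$ can be chosen so that

$$e_m^2+c(m,j)R_m^2\ge\gamma^{j-1},\qquad1\le j\le m.\tag{17}$$

This is clear for $j=1$ and $j=m$. For $2\le j<m$, we have $c(m,j)\ge1/j^2$, which exceeds $\gamma^{j-1}$ for all large $j$. For each fixed $j\ge2$, we have $c(m,j)\to1/j>\gamma^{j-1}$ as $m\to\infty$. So only finitely many pairs $(m,j)$ remain, and a large $L$ ensures (17) for them.

Let $h\in\mathrm{conv}_nG$ have $j_m$ terms of total weight $t_m$ in each nonempty group. By (5), (17), and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|f-h\|^2&\ge\Big(\sum_mt_me_m\Big)^2+\sum_mc(m,j_m)R_m^2t_m^2\\&\ge\sum_mt_m^2\gamma^{j_m-1}\ge\Big(\sum_m\gamma^{1-j_m}\Big)^{-1}\ge\gamma^{n-1}.\end{aligned}$$

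The last step uses $\gamma^{1-i}+\gamma^{1-j}\le\gamma^{1-i-j}$ for $i,j\ge1$, which holds because $\gamma^i+\gamma^j\le1$. □

Inequality (16) also shows that if $V>0$ and Maurey–Jones–Barron's bound is attained at the single size $n=2$, then $\|f-\mathrm{conv}_mG\|\ge c/m$ for some $c>0$ and all $m$. In that case, no geometric bound holds with any parameter.

## VI. Discussion

Theorem 3 describes all tradeoffs between model size and accuracy that are possible in the setting of Maurey–Jones–Barron's theorem. The recursion of Jones and Barron is the case $k=n-1$, $m\to\infty$ of (1). Proposition 1 shows that the other cases carry additional information, and Lemma 3 shows that comparing more than three sizes gives no further restriction. Compactness of the dictionary, which is usual for computational units with bounded parameters, has exactly the effect of forcing $Q_n\to0$.

Since $s_G^2\ge Q_n/64$, the errors of best approximation at three sizes give a lower bound on the norms of the units. A long plateau followed by an abrupt drop therefore requires large units or, equivalently, a large budget for the output weights.

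The necessary conditions apply to every bounded dictionary, whereas the realizing dictionaries are specially constructed. A given family of units, such as perceptrons, may impose further restrictions. We have not optimized the constants in Theorem 3. The space constructed in Theorem 5 is nonseparable, and we do not know whether that theorem remains true in separable spaces.
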